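\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{setspace}
\usepackage{amsmath, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\onehalfspacing

\title{On the Equilibrium of Two Competing Wireless Providers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two wireless providers that sell limited resources to finitely many price-taking users, each of whom may buy from both. Gaji\'c, Huang, and Rimoldi showed that, for logarithmic utilities and pairwise distinct channel ratios, there is exactly one outcome in which every user receives an optimal purchase and neither provider gains by changing its price. They also showed that this outcome maximizes the total network utility. We give a short, self-contained proof of their theorem. It uses only the existence of a maximum on a compact set and first-order properties of concave functions, and it treats integer and fractional equilibria together. A brief additional argument covers any number of providers with generic channels. Two examples show the role of the hypotheses.
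\end{abstract}

\section{Introduction and Related Work}

When wireless users can choose a provider afresh for every purchase, the providers have to compete on price, and it is natural to ask whether this competition leads to an efficient use of the network. Gaji\'c, Huang, and Rimoldi \cite[Theorem 7]{GHR09} gave a positive answer for two providers, assuming that users have logarithmic utilities and distinct channel ratios and may buy from both providers. In that setting exactly one outcome gives every user an optimal purchase and leaves no provider a profitable price change, and this outcome is socially optimal.

Our subject is the proof of this theorem. The difficulty is that a user who finds two offers equally good can divide his purchase in infinitely many ways. As a result, demand jumps as the prices vary, and the total utility is not strictly concave in the allocation. We avoid both problems by determining the unknowns in a particular order: first the users' effective resources, then the prices, and the allocation last. The effective resources are fixed by one inequality, and the prices are an explicit function of them. Once the prices are known, all users but at most one have no choice left.

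The paper contributes the following.
\begin{itemize}
\item \emph{Providers' Incentives}: For logarithmic utilities, and more generally for the elastic utilities of Section~\ref{sec:model}, a provider that can serve its demand has no profitable price change exactly when it sells out. This follows from one chain of inequalities and holds however the users break ties.
\item \emph{Market Clearing}: For two providers, distinct channel ratios, and continuously differentiable, strictly increasing, strictly concave utilities, we prove existence, uniqueness, and optimality of the market clearing outcome in four short steps. There is no multiplier theorem and no division into types of equilibria.
\end{itemize}

We know of two earlier proofs. The original one \cite{GHR09} computes monopoly prices by an iterative algorithm, proves that they are monotone in the set of users, and looks for a fixed point of a price ratio map. When there is none, it interpolates the prices piecewise. Uniqueness and optimality come from the Karush--Kuhn--Tucker conditions, with an argument that different maximizers have different multipliers and a case analysis of the multiplier ratios. The same authors later treated any number of providers \cite{GHR14}. There, strict concavity fixes the effective resources, but the allocation is determined \emph{before} the prices. A decoding algorithm on a bipartite graph recovers a maximizer from its support, a convexity argument excludes different supports, and Lagrange multipliers then supply the prices. Our order of steps needs neither algorithm, no interpolation, and no comparison of supports or multipliers.

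The individual tools that we keep are known; our contribution is an arrangement in which they suffice. Obtaining an equilibrium from a concave program goes back to Eisenberg and Gale \cite{EG59} and, for networks, to Kelly \cite{Kelly97}, and both \cite{GHR09} and \cite{GHR14} follow this plan. Defining each price as the largest marginal value is the device of \cite{EG59}. Our optimality inequality is the usual proof of the first welfare theorem. The observation that the undecided user takes the remaining supply is from \cite{GHR09}. The role of elastic demand is identified in \cite[Assumption 4]{GHR14}, and appears earlier, for a homogeneous good, in Tasn\'adi \cite{Tasnadi99}. For buyers with budgets and linear utilities, Chaudhury et al.\ \cite[Appendix F]{CGSS26} sketch a similar argument that sellers do not deviate from market clearing prices. No result of these papers is assumed below.

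Section~\ref{sec:model} sets up the model. Section~\ref{sec:single} examines the price of one provider, and Section~\ref{sec:duopoly} proves the theorem and extends it to more providers. Section~\ref{sec:examples} contains the examples and Section~\ref{sec:conclusion} closing remarks.

\section{Problem Formulation and Model}
\label{sec:model}

There are users $i\in\{1,\ldots,I\}$ and providers $j\in\{1,\ldots,J\}$; the main theorem concerns $J=2$. Provider $j$ owns $Q_j>0$ units of a divisible resource and charges a unit price $p_j>0$.\footnote{Allowing $p_j=0$, as \cite{GHR09} does, changes nothing. At a zero price no user has an optimal purchase, so no outcome has such a price, and a deviation to it earns nothing.} The channel between user $i$ and provider $j$ is described by an offset $g_{ij}>0$, written $g_i(h_{ij})$ in \cite{GHR09}. An \emph{allocation} $q=(q_{ij})$ consists of nonnegative purchases. It determines the \emph{effective resource} of each user and the \emph{load} of each provider:
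\[
x_i=\sum_j \frac{q_{ij}}{g_{ij}},\qquad D_j=\sum_i q_{ij}.
\]
For allocations named $\hat q$ or $q^*$, these quantities carry the same mark. An allocation is \emph{feasible} if $D_j\le Q_j$ for all $j$.

The utility of user $i$ and the total network utility are
\[
u_i=v_i(x_i)-\sum_j p_jq_{ij},\qquad U_T(q)=\sum_i v_i(x_i).
\]
Throughout, each $v_i:[0,\infty)\to\mathbb R$ is continuously differentiable, strictly increasing, and strictly concave. Thus $v_i'$ is positive and strictly decreasing. We call the utilities \emph{elastic} if, in addition, each $xv_i'(x)$ is strictly increasing and $v_i'(x)\to0$ as $x\to\infty$. The logarithmic utilities $v_i(x)=a_i\log(1+x)$, $a_i>0$, of \cite{GHR09} are elastic, since $v_i'(x)=a_i/(1+x)$.

An allocation is a \emph{demand at $p$} if every user's purchase maximizes his utility at the prices $p$. The function $u_i$ is concave, with partial derivatives $v_i'(x_i)/g_{ij}-p_j$. Hence $q$ is a demand at $p$ if and only if
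\begin{equation}
v_i'(x_i)\le p_jg_{ij}\quad\text{for all } i,j,\qquad\text{with equality whenever } q_{ij}>0.
\label{eq:demand}
\end{equation}
Necessity follows by varying one coordinate, and sufficiency holds because a concave function lies below its tangent planes. For elastic utilities a demand exists at every $p$, because $u_i\to-\infty$ as the purchase grows.

A provider cannot sell more than it owns, so its revenue is\footnote{The payoff in \cite[Section IV]{GHR09} is printed with a maximum. The minimum is intended, as in Section III of that paper.}
\[
\Pi_j=\min(p_jQ_j,\;p_jD_j).
\]

\begin{definition}
An \emph{outcome} is a pair $(p,q)$ in which $q$ is a feasible demand at $p$, so that every user obtains his maximum utility. It is a \emph{market clearing equilibrium} (MCE) if $D_j=Q_j$ for all $j$. It is \emph{stable} if no provider can increase its revenue by changing its own price, when the users respond with a demand at the new prices.
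\end{definition}

The response to a price change need not be feasible, and it need not be unique. The next section shows that, for elastic utilities, stability does not depend on which response is chosen.

\section{Single Provider Case}
\label{sec:single}

Here one provider $j$ varies its price while all other prices stay fixed. The number of providers is arbitrary. Of the two terms in $\Pi_j$, the first increases with $p_j$. The second is the payment that the users offer, and it moves in the opposite direction.

\begin{lemma}
\label{lem:monotone}
Let the utilities be elastic. Suppose that $\hat p_j>p_j$ and $\hat p_k=p_k$ for $k\ne j$, and let $q$ and $\hat q$ be any demands at $p$ and $\hat p$. Then $\hat p_j\hat D_j\le p_jD_j$, with strict inequality if $\hat D_j>0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:monotone}.
\end{IEEEproof}

\begin{proposition}{\bf [Selling Out]}
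\label{prop:sellout}
Let the utilities be elastic and let $(p,q)$ be an outcome. If $D_j=Q_j$, no change of $p_j$ increases the revenue of provider $j$. If $D_j<Q_j$, some change does. Both statements hold whichever demand follows the change. In particular, an outcome is stable if and only if it is an MCE.
\end{proposition}
\begin{IEEEproof}
The present revenue is $p_jD_j$. Write $\hat p_j$ for the new price and $\hat q$ for any demand that follows.

Suppose $D_j=Q_j$. A lower price earns at most $\hat p_jQ_j<p_jD_j$. A higher price earns at most $\hat p_j\hat D_j\le p_jD_j$, by Lemma~\ref{lem:monotone}.

Suppose $0<D_j<Q_j$. Choose $\hat p_j<p_j$ so close to $p_j$ that $\hat p_jQ_j>p_jD_j$. Lemma~\ref{lem:monotone}, with the two price vectors exchanged, gives $\hat p_j\hat D_j>p_jD_j$ as well. So the revenue increases.

Suppose $D_j=0$. Choose $\hat p_j>0$ so that $\hat p_jg_{1j}$ is less than $v_1'(0)$ and less than $p_kg_{1k}$ for all $k\ne j$. By \eqref{eq:demand}, user $1$ then has $\hat x_1>0$ and buys only from $j$. So the revenue becomes positive.
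\end{IEEEproof}

\section{Duopoly Case}
\label{sec:duopoly}

Now let $J=2$, and define the \emph{channel ratios} $\alpha_i=g_{i1}/g_{i2}$. We assume, as \cite{GHR09} does, that they are pairwise distinct. This holds with probability one when the offsets are drawn independently from continuous distributions. An MCE is called \emph{integer} if no user buys from both providers, and \emph{fractional} if exactly one does.

In view of Proposition~\ref{prop:sellout}, it remains to understand market clearing. Elasticity is not needed for this, and the following statement contains \cite[Theorem 8]{GHR09}.

\begin{proposition}{\bf [Market Clearing]}
\label{prop:mce}
Let $J=2$ and let the channel ratios be pairwise distinct. Then there is exactly one MCE. Its allocation is the unique maximizer of $U_T$ among feasible allocations, and at most one user buys from both providers.
\end{proposition}
\begin{IEEEproof}
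See Appendix~\ref{app:mce}.
\end{IEEEproof}

The two propositions together give the main theorem of \cite{GHR09}.

\begin{theorem}
\label{th:main}
Let $J=2$, let the channel ratios be pairwise distinct, and let the utilities be logarithmic or, more generally, elastic. Then there is exactly one stable outcome. It is an integer or a fractional MCE, and its allocation is the unique maximizer of $U_T$ among feasible allocations.
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:sellout}, the stable outcomes are the MCEs. By Proposition~\ref{prop:mce}, there is exactly one MCE, and it has the stated properties.
\end{IEEEproof}

For logarithmic utilities, the description of the equilibrium in \cite{GHR09} can be read from \eqref{eq:demand}. User $i$ buys $(a_i/p_1-g_{i1})^+$ from provider $1$ alone if $\alpha_i<p_2/p_1$, and $(a_i/p_2-g_{i2})^+$ from provider $2$ alone if $\alpha_i>p_2/p_1$. Here $t^+=\max(t,0)$. A user with $\alpha_i=p_2/p_1$ buys fractions $\epsilon$ and $1-\epsilon$ of these two amounts, for some $\epsilon\in[0,1]$.

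The assumption $J=2$ enters only in the last step of Appendix~\ref{app:mce}. For general $J$, call the offsets \emph{generic} if
\begin{equation}
\prod_{s=1}^m g_{i_sj_s}\ne\prod_{s=1}^m g_{i_sj_{s+1}}
\label{eq:generic}
\end{equation}
for all $m\ge2$, all distinct users $i_1,\ldots,i_m$, and all distinct providers $j_1,\ldots,j_m$, where $j_{m+1}=j_1$. For $J=2$ this says that the channel ratios are distinct. Independent, continuously distributed offsets are generic with probability one, since equality in \eqref{eq:generic} would determine one offset from the others. We thus also recover the oligopoly result of \cite{GHR14} for the utilities considered here.

\begin{proposition}{\bf [Oligopoly]}
\label{prop:oligopoly}
For any $J$ and generic offsets, there is exactly one MCE. Its allocation is the unique feasible maximizer of $U_T$, and at most $J-1$ users buy from more than one provider. If the utilities are elastic, this MCE is the unique stable outcome.
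\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:oligopoly}.
\end{IEEEproof}

\section{Numerical Examples}
\label{sec:examples}

The first example shows why the theorem, here as in \cite{GHR09}, requires that the users \emph{obtain} their maximum utilities. Take one user with $v_1(x)=\log(1+x)$, and let $g_{11}=g_{12}=Q_1=Q_2=1$. The MCE is fractional, with $q=(1,1)$ and $p=(1/3,1/3)$. At the prices $(1/5,1/5)$, the allocation $(2,2)$ is a demand and each provider earns $1/5$. A lower price earns less, and a higher price attracts no demand. So neither provider wants to move, but the user cannot be served. Uniqueness would fail if such pairs counted as outcomes.

The second example shows that concavity alone does not make the MCE stable. Take two users with $v_i(x)=1-e^{-x}$, and let $g_{11}=g_{22}=1$, $g_{12}=g_{21}=3$, and $Q_1=Q_2=2$. By \eqref{eq:demand}, the MCE has $q_{11}=q_{22}=2$ and $p_1=p_2=e^{-2}$. Let provider $1$ raise its price to $e^{-1}$. Since $e^{-1}<3e^{-2}$, user $1$ stays with it and buys one unit, and its revenue rises from $2e^{-2}$ to $e^{-1}$. The remark in \cite{GHR09} that the theorem extends to all strictly increasing, strictly concave utilities should therefore be understood as a statement about market clearing and optimality, as in Proposition~\ref{prop:mce}. Stability needs a further hypothesis, and \cite{GHR14} imposes one.

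\section{Conclusion and Future Directions}
\label{sec:conclusion}

Under its hypotheses, the duopoly theorem of Gaji\'c, Huang, and Rimoldi reduces to two facts. A provider that can serve its demand is content with its price exactly when it sells out. Market clearing, in turn, determines the effective resources, then the prices, and then the allocation. It would be interesting to find an equally short analysis for inelastic utilities, where the market clearing prices need not be stable.

\appendices

\section{Monotonicity of the Offered Payment (Proof of Lemma~\ref{lem:monotone})}
\label{app:monotone}

Consider a user with $\hat q_{ij}>0$. Applying \eqref{eq:demand} at both price vectors gives, for every $k\ne j$,
\[
v_i'(x_i)\le p_jg_{ij}<\hat p_jg_{ij}=v_i'(\hat x_i)\le p_kg_{ik}.
\]
From $v_i'(x_i)<v_i'(\hat x_i)$ we get $x_i>\hat x_i$. From $v_i'(x_i)<p_kg_{ik}$ we get $q_{ik}=0$. Thus $q_{ij}=g_{ij}x_i>0$, while $\hat q_{ij}\le g_{ij}\hat x_i$. By \eqref{eq:demand} and elasticity,
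\[
p_jq_{ij}=x_iv_i'(x_i)>\hat x_iv_i'(\hat x_i)\ge\hat p_j\hat q_{ij}.
\]
Every other user has $p_jq_{ij}\ge0=\hat p_j\hat q_{ij}$. Summing over the users proves the lemma.

\section{Market Clearing and Social Optimality (Proof of Proposition~\ref{prop:mce})}
\label{app:mce}

\emph{Step 1: existence.} Let $q^*$ be any maximizer of the continuous function $U_T$ on the compact set of feasible allocations. It has $D_j^*=Q_j$ for all $j$, because the $v_i$ are strictly increasing. Set
\begin{equation}
p_j^*=\max_i\frac{v_i'(x_i^*)}{g_{ij}}>0.
\label{eq:price}
\end{equation}
The $i$th ratio is $\partial U_T/\partial q_{ij}$ at $q^*$. Every user with $q_{ij}^*>0$ attains the maximum, since otherwise moving a little of resource $j$ from him to a user who attains it would increase $U_T$. So \eqref{eq:demand} holds, and $(p^*,q^*)$ is an MCE.

Now let $(p,q)$ be any MCE. We show that it equals $(p^*,q^*)$.

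\emph{Step 2: effective resources.} We have
\[
0\le U_T(q^*)-U_T(q)
\stackrel{(a)}{\le}\sum_i v_i'(x_i)(x_i^*-x_i)
=\sum_{i,j}\frac{v_i'(x_i)}{g_{ij}}\,(q_{ij}^*-q_{ij})
\stackrel{(b)}{\le}\sum_j p_j(D_j^*-D_j)=0.
\]
Here $(a)$ is concavity. For $(b)$, condition \eqref{eq:demand} says that each coefficient $v_i'(x_i)/g_{ij}$ is at most $p_j$, and equals $p_j$ when $q_{ij}>0$. The chain forces equality in $(a)$, so strict concavity gives $x_i=x_i^*$ for all $i$.

\emph{Step 3: prices.} Each provider has a customer, since $D_j=Q_j>0$. So \eqref{eq:demand} gives $p_j=\max_i v_i'(x_i)/g_{ij}$, which equals $p_j^*$ by Step 2 and \eqref{eq:price}.

\emph{Step 4: allocation.} By \eqref{eq:demand}, a user with $p_1g_{i1}\ne p_2g_{i2}$ can buy only from the provider $j$ with the smaller product. He therefore buys $g_{ij}x_i$ from that provider and nothing from the other, in both $q$ and $q^*$. Any other user has $\alpha_i=p_2/p_1$, so there is at most one, and in both allocations he receives what remains of $Q_1$ and $Q_2$. Hence $q=q^*$, and at most one user buys from both providers.

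The MCE is thus unique. Since $q^*$ was an arbitrary maximizer, the maximizer is unique too.

\section{More Than Two Providers (Proof of Proposition~\ref{prop:oligopoly})}
\label{app:oligopoly}

Proposition~\ref{prop:sellout} and Steps 1--3 hold for every $J$, so only Step 4 has to be replaced. We use the acyclicity observation of \cite{GHR14}. Join user $i$ to provider $j$ when $v_i'(x_i)=p_jg_{ij}$. A cycle $j_1,i_1,j_2,\ldots,j_m,i_m,j_1$ would give $p_{j_s}g_{i_sj_s}=p_{j_{s+1}}g_{i_sj_{s+1}}$ for every $s$, and the product of these equations contradicts \eqref{eq:generic}. So the graph is a forest.

By \eqref{eq:demand}, both $q$ and $q^*$ vanish off this forest. Their difference $d=q-q^*$ satisfies $\sum_i d_{ij}=0$ for each provider and, by Step 2, $\sum_j d_{ij}/g_{ij}=0$ for each user. The edges with $d_{ij}\ne0$ therefore form a forest with no vertex of degree one. Such a forest has no edges, so $q=q^*$. Finally, if $n$ users buy from more than one provider, then they and the $J$ providers span a forest with at least $2n$ edges. Thus $2n\le n+J-1$, that is, $n\le J-1$.

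\end{document}
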